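# The Sign of the Rotation in the Generation of Conjugate Directions without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazareth's Algorithm C makes search directions conjugate by rotating normalized pairs of them through $\pm\pi/4$. On a positive definite quadratic in $n\ge3$ variables, with the pairs taken by rows, it converges whichever signs are used. We show that in this setting the signs decide the rate. For a constant sign we find the exact ultimate convergence factor per sweep, attained from almost every start, by reducing the linearized process to the second compound of an overrelaxation matrix. As $n\to\infty$, the distance of this factor from 1 is asymptotic to $8\sqrt2\,n(\sqrt2-1)^{2n-2}$ for one sign and to $2\pi^2/n^2$ for the other. We also show that a simple periodic rule for the signs has a factor bounded away from 1 independently of $n$, and that no periodic rule has a factor below $2^{-n/(n-1)}$.

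**1. Introduction.** Powell [1] proposed to improve a set of search directions by alternately normalizing them, using second differences of the function, and mixing them by an orthogonal matrix. Nazareth [2] analyzed the simplest version, his Algorithm C, in which two normalized directions are replaced by their sum and their difference. The pairs follow a fixed cyclic pattern, and the only remaining choice is which member of the pair receives the sum. This is the sign of the rotation. Nazareth showed that for some patterns a poor choice of signs causes cycling. For a class of patterns containing the usual ordering by rows, he proved convergence to mutual conjugacy for all signs. He also asked for the ultimate rate, and argued informally that it should not be expected to be quadratic.

The known estimates give no reason to prefer one sign to the other. The linearization of a sweep is a cyclic Jacobi operator in the sense of Henrici and Zimmermann [3]. Their bound on its norm does not involve the signs, and for angles $\pm\pi/4$ it differs from 1 by an amount exponentially small in $n^2$. Shah and Detherage [4], [5] have studied orthogonalization of pairs drawn uniformly at random. In [5] a measure of nonorthogonality falls in expectation by a constant factor every $n(n-1)/2$ steps, no matter how the chosen pair is orthogonalized. These results do not cover cyclic patterns.

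We ask whether the sign matters when the pairs are taken by rows. If the direction with the lower index always receives the difference, the number of sweeps ultimately needed for each further digit of conjugacy grows exponentially with $n$. If it always receives the sum, that number grows like $n^2$. If the signs are varied periodically in a suitable way, it is bounded. Thus a deterministic cyclic process can match, up to a constant, the ultimate rate established for random pairs.

Section 2 defines the ultimate rate and bounds it below. Section 3 determines it for a constant sign and every $n\ge3$, and Section 4 compares the two signs. Section 5 gives the periodic rule, together with polynomial bounds valid from every start. Most of the detailed proofs are in Appendix A.

**2. The Algorithm.**

2.1. *Revisions and Sign Rules.* Let $A$ be the positive definite Hessian of a quadratic in $n\ge3$ variables. Let $D=(d_1,\dots,d_n)$ be nonsingular, with $d_i^TAd_i=1$. To *revise* the pair $(p,q)$, $p<q$, with sign $\sigma=\pm1$ is to form

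$$\bar d_p=(d_p-\sigma d_q)/\sqrt2,\qquad \bar d_q=(\sigma d_p+d_q)/\sqrt2 \tag{2.1a}$$

and to normalize these two directions in the $A$-norm. In the notation of [2], $\sigma=+1$ is the rotation $U_{pq}$ and $\sigma=-1$ is $U_{pq}^T$. The line searches of Algorithm C have no effect on the directions and will not concern us. Arithmetic is exact.

A *sweep* revises $(1,2),\dots,(1,n),(2,3),\dots,(n-1,n)$ in this order. A *sign rule* prescribes the sign of every revision in advance. It has *period* $l$ if it repeats after $l$ sweeps.

2.2. *Basic Relations.* The error $E=D^TAD-I$ lies in the space $V$ of real symmetric matrices with zero diagonal. For such matrices, and for skew ones, we put $\|E\|^2=\sum_{i<j}E_{ij}^2$. Vectors carry the Euclidean norm and operators the induced norm. We write $E^{(k)}$ for the error after $k$ sweeps, and

$$\Delta=-\log\det(I+E^{(0)})\ge0,\qquad \tau=\sqrt2-1 .$$

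The letters $c$ and $C$ denote positive absolute constants.

Suppose $\gamma=E_{pq}$ when $(p,q)$ is revised. Then the new error has $E'_{pq}=0$ and, for $r\ne p,q$,

$$E'_{pr}=\frac{E_{pr}-\sigma E_{qr}}{\sqrt{2(1-\sigma\gamma)}},\qquad E'_{qr}=\frac{\sigma E_{pr}+E_{qr}}{\sqrt{2(1+\sigma\gamma)}} . \tag{2.2a}$$

Also

$$\det(I+E')=\det(I+E)/(1-\gamma^2). \tag{2.2b}$$

The *linearized revision* is obtained by putting $\gamma=0$ in (2.2a). It deletes $E_{pq}$ and then applies an orthogonal similarity, so its norm is at most 1. For a periodic rule, let $T$ be the product of the linearized revisions in one period.

2.3. *Passes.* The rows of a sweep have unequal lengths, and it is helpful to regroup them. Such regroupings are familiar for the Jacobi process [6]. A *pass* revises $(1,2),\dots,(1,n)$ and then replaces $(d_1,\dots,d_n)$ by $(d_2,\dots,d_n,-d_1)$.

LEMMA 2.1. *Two consecutive sweeps have the same effect on $E$ as $n$ passes, with the same signs suitably reordered. The same holds for the linearized processes.*

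We carry out the shift gradually, by interchanging the two directions after each revision. The $m$th linearized revision of a pass, called *step $m$*, then deletes $E_{m,m+1}$ and replaces $E$ by $H_mEH_m$. Here $H_m$ is the identity except in positions $m,m+1$, where it is

$$\frac1{\sqrt2}\begin{bmatrix}\sigma&1\\1&-\sigma\end{bmatrix}. \tag{2.3a}$$

After step $n-1$ the last row and column are negated.

2.4. *The Ultimate Rate.* By (2.2b), the process can depart substantially from its linearization only a limited number of times.

LEMMA 2.2. *Suppose the pairs and signs repeat after $\nu$ revisions, and the product of these $\nu$ linearized revisions has norm at most $1/4$. Then after $j\nu$ revisions*

$$\|E\|\le 2^{-j}e^{21\nu\Delta}\|E^{(0)}\| .$$

THEOREM 2.1. *For a sign rule of period $l$, let $\rho$ be the $l$th root of the spectral radius of $T$. Then*

$$2^{-n/(n-1)}\le\rho<1 .$$

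*From every start, $\limsup\|E^{(k)}\|^{1/k}\le\rho$. For all $E^{(0)}$ outside a set of Lebesgue measure zero, $\|E^{(k)}\|^{1/k}\to\rho$.*

We call $\rho$ the *factor* of the rule, and write $\rho_+$ and $\rho_-$ for the factors of the two constant rules.

**3. Reduction to an Overrelaxation Process.** Let the sign be a constant $\sigma$, and let $F$ be the linearized pass. By Lemma 2.1, $T^2=F^n$. The operator $F$ acts on a space of dimension $n(n-1)/2$. We show that it is governed by a matrix of order $n-1$.

Put $g=\sqrt2+\sigma$. On $\mathbb R^{n-1}$ let $L$ be the matrix with ones on the subdiagonal and zeros elsewhere, and let $\Pi=\operatorname{diag}(1,0,\dots,0,1)$. Define

$$M=\sqrt2I-L,\qquad N=L^T-\sqrt2I+g\Pi,\qquad S=M^{-1}N. \tag{3.1a}$$

Thus $u'=Su$ means

$$\sqrt2\,(u_m+u'_m)=u'_{m-1}+u_{m+1}\quad(1\le m\le n-1),\qquad u'_0=gu_1,\quad u_n=gu_{n-1}. \tag{3.1b}$$

This is successive overrelaxation for the symmetric tridiagonal matrix $M-N$, with parameter 2 at the interior points and $1-\sigma/\sqrt2$ at the two ends. Since $M$ and $N$ are triangular, we see that $|\det S|=1/2$.

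THEOREM 3.1. *Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $S$, in order of nonincreasing modulus. For the constant sign $\sigma$, the nonzero eigenvalues of $T^2$ are $(\lambda_i\lambda_j)^n$, $i<j$. Hence*

$$\rho_\sigma=|\lambda_1\lambda_2|^{n/2}. \tag{3.1c}$$

The idea is to describe the symmetric matrix $E$ by a skew one. The transition weights of step $m$ are those of a five-vertex lattice model with two particles, and the substitution below was suggested by the determinantal Bethe eigenvectors of such models (see [7]). We verify it directly.

For $\Psi$ skew of order $n-1$, define $J\Psi\in V$ by

$$(J\Psi)_{ij}=\sqrt2\,\Psi_{i,j-1}-\Psi_{ij}\quad(i<j<n),\qquad (J\Psi)_{in}=-\sigma\Psi_{i,n-1}. \tag{3.1d}$$

The first lemma says that after one linearized pass the error always has this form.

LEMMA 3.1. *We have $c\|\Psi\|\le\|J\Psi\|\le C\|\Psi\|$, and the range of $F$ lies in the range of $J$.*

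The second says that from then on the two indices of $\Psi$ evolve independently.

LEMMA 3.2. *For every skew $\Psi$, $FJ\Psi=J(S\Psi S^T)$.*

The map $\Psi\mapsto S\Psi S^T$ on skew matrices is the second compound of $S$, whose eigenvalues are $\lambda_i\lambda_j$, $i<j$. Theorem 3.1 follows. $\square$

**4. The Two Constant Signs.**

4.1. *The Eigenvalue Problem.* We use Young's substitution [8]. If $\lambda=\zeta^2$ and $P=\operatorname{diag}(\zeta,\dots,\zeta^{n-1})$, then $\lambda M-N=\zeta PR(\zeta)P^{-1}$, where

$$R(\zeta)=xI-L-L^T-\beta\Pi,\qquad x=\sqrt2(\zeta+\zeta^{-1}),\quad\beta=g/\zeta . \tag{4.1a}$$

So $\lambda$ is an eigenvalue of $S$ exactly when there is a nonzero solution of

$$w_{m-1}+w_{m+1}=xw_m\quad(1\le m\le n-1),\qquad w_0=\beta w_1,\quad w_n=\beta w_{n-1}. \tag{4.1b}$$

A solution is determined by $w_1$. Reversal preserves (4.1b), and therefore $w_{n-m}=\pm w_m$.

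For $n=3$, (3.1c) gives $\rho_\pm=2^{-3/2}$, which is the lower bound of Theorem 2.1. For $n=4$ the eigenvalues are the roots of

$$(\sqrt2\lambda-\sigma)(\sqrt2\lambda^2-\sigma\lambda-\sigma),$$

and the two signs already differ:

$$\rho_-=\tfrac12,\qquad \rho_+=\tfrac1{16}\Bigl(1+\sqrt{1+4\sqrt2}\Bigr)^2=0.801\ldots$$

4.2. *Large $n$.*

THEOREM 4.1. *As $n\to\infty$,*

$$1-\rho_+=8\sqrt2\,n\,\tau^{2n-2}\bigl(1+O(n\tau^n)\bigr),\qquad 1-\rho_-=\frac{2\pi^2}{n^2}+O(n^{-3}).$$

At $n=20$ the leading terms correspond to about $4\cdot10^{12}$ sweeps per decimal digit for $\sigma=+1$, and about 50 for $\sigma=-1$.

The solutions of (4.1b) are of two kinds. Those with nonreal $\zeta$ behave alike for the two signs.

LEMMA 4.1. *For either sign, the largest modulus among the eigenvalues of $S$ that are not positive real numbers is $1-2\pi^2n^{-3}+O(n^{-4})$. For large $n$ there is a nonreal conjugate pair whose modulus has this form.*

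The remaining solutions decay geometrically away from the ends, and here the sign is felt.

LEMMA 4.2. *Let $n$ be large and $\delta=\tau^{n-1}$. If $\sigma=-1$, then $S$ has no eigenvalue in $[1/4,\infty)$. If $\sigma=+1$, it has exactly two distinct eigenvalues $\lambda_\pm$ there, and*

$$\log\lambda_\pm=\pm4\delta-8\sqrt2\,\delta^2+O(n\delta^3).$$

For $\sigma=-1$ the lemmas give $|\lambda_1\lambda_2|=1-4\pi^2n^{-3}+O(n^{-4})$. For $\sigma=+1$ the largest eigenvalue is $\lambda_+>1$. It is simple, since otherwise (3.1c) would give $\rho_+>1$. The next is $\lambda_-$, so

$$\log\rho_+=\tfrac n2\log(\lambda_+\lambda_-)=-8\sqrt2\,n\delta^2+O(n^2\delta^3).$$

This proves Theorem 4.1. $\square$

The cause of the slow rate can be seen in (2.3a). For $\sigma=+1$ every $H_m$ fixes the vector $(\tau,\tau^2,\dots,\tau^n)$, and the final change of sign hardly disturbs it. A similar vector persists at the other end of the list. An error that couples these two vectors is almost invisible to adjacent pairs. The same dependence on a sign is known for the mass point of the Geronimus polynomials [9].

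**5. A Sign Rule Whose Rate Does Not Deteriorate with $n$.** For a positive integer $h$, the *alternating rule* of period $4h$ is as follows.

(i) Perform $2h$ sweeps with $\sigma=-1$.

(ii) Perform $2h$ sweeps in which $(p,q)$ has sign $-(-1)^{p+q}$. Return to (i).

THEOREM 5.1. *Let $0<\epsilon\le1/2$.*

(a) *With the constant sign $\sigma=-1$, and from every start, $\|E^{(k)}\|\le\epsilon\|E^{(0)}\|$ for some*

$$k\le C\bigl(n^6\Delta+n^2\log(1/\epsilon)\bigr).$$

(b) *There is an absolute constant $h$ such that, for every $n\ge3$, the linearization of one period of the alternating rule has norm at most $1/4$. The factor of this rule is therefore at most $2^{-1/(2h)}$. From every start, $\|E^{(k)}\|\le\epsilon\|E^{(0)}\|$ for some*

$$k\le C\bigl(n^2\Delta+\log(1/\epsilon)\bigr).$$

We first outline the proof of (b). The errors that survive stage (i) oscillate along the rows and columns of $E$ with frequency close to $\pi/4$. Stage (ii) is stage (i) applied after negating alternate directions. It therefore spares only frequencies close to $3\pi/4$, and little can survive both stages.

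In the rest of this section $S$, $F$ and $T$ refer to the constant sign $\sigma=-1$. Since $S$ need not be normal, eigenvalue estimates do not suffice, and we bound its powers.

LEMMA 5.1. *For $k\ge1$,*

$$\|S^k\|\le C\min(1,n^3/k),\qquad \|(I+S^2)S^k\|\le Cn/k .$$

By Lemmas 3.1 and 3.2, $\|F^{k+1}\|\le C\|S^k\|^2$. Hence $\|T^{2j}\|=\|F^{jn}\|\le1/4$ for some $j\le Cn^2$. Lemma 2.2, with $\nu\le Cn^4$, gives part (a).

To make the statement about frequencies precise, extend vectors by zero to sequences on $\mathbb Z$ and put

$$(\mathcal Du)_m=u_{m-1}-\sqrt2u_m+u_{m+1},\qquad [u]=\|\mathcal Du\|+\max_m|u_m| .$$

The operator $\mathcal D$ annihilates oscillations of frequency $\pi/4$.

LEMMA 5.2. *For real $f$ and $k\ge1$, $[S^kf]\le C(n/k)^{1/4}\|f\|$.*

This carries over to the error matrix. In the next lemma, a row or column of an element of $V$ means its part above the diagonal.

LEMMA 5.3. *The sum of $[u]^2$ over all rows and columns $u$ of $T^{2h}E$ is at most $Ch^{-1/2}\|E\|^2$.*

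Part (b) is deduced from Lemma 5.3 in Appendix A.

**6. Conclusion.** The two rotations in Algorithm C cost the same and give the same immediate gain in the determinant. When the pairs are taken by rows and $n$ is large, however, $U_{pq}^T$ has a far better ultimate rate than $U_{pq}$. The alternating rule ultimately needs a bounded number of sweeps per digit, and by Theorem 2.1 no periodic rule improves on this by more than a constant factor.

These results concern the conjugacy of the directions for a quadratic. They do not say that the estimates of the minimum converge slowly when $\sigma=+1$. We have not computed the constant $h$, and do not know whether $h=1$ already gives a factor bounded away from 1. We also do not claim that the terms containing $\Delta$ in Theorem 5.1 are sharp. The bounds for random pairs in [5] depend more favorably on the start.

**Appendix A.**

*Proof. Lemma 2.1.* In terms of the original labels, pass $p$ begins with the list $(d_p,\dots,d_n,-d_1,\dots,-d_{p-1})$. For $q<p$, applying (2.1a) to $d_p$ and $-d_q$ replaces $d_q$ by $(d_q-\sigma d_p)/\sqrt2$ and $d_p$ by $(\sigma d_q+d_p)/\sqrt2$. This is the revision of $(q,p)$ with sign $\sigma$.

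During the $n$ passes each index therefore meets all the others in increasing order, twice, just as in two sweeps. Two sequences in which each index meets the same partners in the same order differ by interchanges of adjacent disjoint pairs. Indeed, the first pair of one can be moved to the front of the other, and we may continue inductively. Disjoint revisions commute, as do their linearizations. The passes end by replacing $D$ by $-D$, which does not alter $E$. $\square$

*Proof. Lemma 2.2.* By (2.2a), a revision is a linearized revision followed by a scaling of entries by $1$ or $(1\pm\gamma)^{-1/2}$. For one block of $\nu$ revisions put

$$\xi=\sum|\gamma|,\qquad \eta=-\sum\log(1-\gamma^2)\ge\xi^2/\nu .$$

If $\xi\le1/5$, each scaling differs from the identity by at most $|\gamma|$ in norm. The block then multiplies $\|E\|$ by at most $1/4+e^{1/5}-1<1/2$.

If $\xi>1/5$, then $25\nu\eta>1$ and $\xi\le5\nu\eta$. The block then multiplies $\|E\|$ by at most

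$$\prod(1-|\gamma|)^{-1/2}\le e^{(\xi+\eta)/2}\le e^{3\nu\eta}\le\tfrac12e^{21\nu\eta}.$$

By (2.2b) and Hadamard's inequality, the sum of $\eta$ over all blocks is at most $\Delta$. $\square$

*Proof. Theorem 2.1.*

1\. We show by induction on the order, the case of order 2 being trivial, that a linearized sweep preserves the norm of $E$ only if $E=0$. If the norm is preserved, every deleted entry was already zero. After $(1,2),\dots,(1,n)$ the trailing principal submatrix undergoes a sweep of order $n-1$, so it vanishes. At that moment the matrix is $e_1y^T+ye_1^T$, with $y_1=0$.

Suppose $q$ is the largest index with $y_q\ne0$. Undoing $(1,n),\dots,(1,q+1)$ leaves $y$ fixed, and shows that the $(1,q)$ entry just after its own revision was $2^{-(n-q)/2}y_q\neq0$. This is impossible, so $E=0$. Thus $\|T\|<1$. Lemma 2.2, applied to a multiple of the period, now shows that $E^{(k)}\to0$ from every start.

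2\. For the lower bound we work with passes. Let $f_m\in V$ be the unit element supported on the pair $(m,m+1)$. Let $V_m$ be the subspace supported on the pairs $(i,j)$ with $i\le m<j$. For $j\ne m$ we have $f_j\perp V_m$, and step $j$ maps $V_m$ isometrically onto itself. So does the final change of sign.

Once a pass has been completed, let $\ell_m\in V_m$ be the image of $f_m$ under all operations since the latest step $m$. Step $m$ is isometric on $f_m^\perp$, which contains every $\ell_j$ with $j\ne m$, and it resets $\ell_m$ to $f_m$. Hence $\ell_1,\dots,\ell_{n-1}$ are always orthonormal. Let $W$ be their orthogonal complement, of dimension $(n-1)(n-2)/2$.

Step $m$ maps the old $W$ into the new $W$. It multiplies volumes in $W$ by

$$\bigl(1-\|\operatorname{proj}_Wf_m\|^2\bigr)^{1/2}=|\langle f_m,\ell_m\rangle| .$$

Between two occurrences of step $m$, each of steps $m+1$ and $m-1$, if it exists, multiplies this inner product by $\pm1/\sqrt2$. Nothing else changes its modulus. So a pass multiplies volumes by $2^{-(n-2)}$.

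At the end of a pass, $W$ depends only on the signs in that pass. Thus $T^2$, which consists of $nl$ passes, has an invariant subspace $W$ on which its determinant has modulus $2^{-(n-2)nl}$. This gives $\rho^{l(n-1)(n-2)}\ge2^{-(n-2)nl}$, as required.

3\. Let $\Phi$ be the nonlinear map for one period. It is real analytic on the open convex set $\{E\in V:I+E>0\}$, and holomorphic near $0$, where $\Phi(E)=TE+O(\|E\|^2)$. Put $r=\rho^l$ and take $r<r_1<\sqrt r$. In a suitable norm, $\Phi$ reduces the size of each $E$ in a small complex ball by the factor $r_1$. Every orbit enters this ball, and $r_1$ may be arbitrarily close to $r$. This gives the upper limit.

Let $\chi$ be a nonzero linear functional with $\chi T=\mu\chi$ and $|\mu|=r$. On the ball, successive terms of $\mu^{-j}\chi(\Phi^jE)$ differ by $O((r_1^2/r)^j\|E\|^2)$. As in Koenigs' classical construction, they converge to a holomorphic function $\phi(E)=\chi(E)+O(\|E\|^2)$. The relation $\phi=\mu^{-j}\phi\circ\Phi^j$ extends $\phi$ analytically to all starts.

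Since $\phi\not\equiv0$, its real zero set has measure zero. Off that set, $r^{-j}\|\Phi^jE\|$ is bounded below. Near $0$ a sweep increases $\|E\|$ by at most a bounded factor, so the stated limit holds for the intermediate sweeps too. $\square$

*Proof. Lemma 3.1.* The upper bound is clear. If $E=J\Psi$, solving (3.1d) from right to left gives

$$|\Psi_{ij}|\le\sum_{r>j}2^{-(r-j-1)/2}|E_{ir}|\qquad(i<j).$$

The coefficients are summable, and the lower bound follows.

Now apply a linearized pass to any $E\in V$. For $i\le j\le n-1$ let $\sigma\Psi_{ij}$ be the $(i,j+1)$ entry just after step $j$. Then $\Psi_{ii}=0$, and we extend $\Psi$ to a skew matrix.

For $j>i$, step $j$ finds entries $\sigma\Psi_{i,j-1}$ and $y$, say, in positions $(i,j)$ and $(i,j+1)$. It replaces them by

$$(\Psi_{i,j-1}+y)/\sqrt2,\qquad \sigma(\Psi_{i,j-1}-y)/\sqrt2 .$$

The second is $\sigma\Psi_{ij}$. Hence the first is $\sqrt2\Psi_{i,j-1}-\Psi_{ij}$, and it is not altered again. The $(i,n)$ entry finishes as $-\sigma\Psi_{i,n-1}$. Thus $FE=J\Psi$. $\square$

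*Proof. Lemma 3.2.* By linearity we may take $\Psi=uv^T-vu^T$. Let $u'=Su$, with $u'_0$ and $u_n$ as in (3.1b). Define $a(u),b(u)\in\mathbb R^n$ by

$$a_m=u_m,\qquad b_1=\sigma u'_0,\qquad b_{m+1}=\sqrt2u_m-u_{m+1}=u'_{m-1}-\sqrt2u'_m ,$$

and do the same for $v$. Then $b_n=-\sigma u_{n-1}$, so $E=J\Psi$ has entries

$$E_{ij}=a_i(u)b_j(v)-a_i(v)b_j(u)\qquad(i<j). \tag{A.1}$$

Apply $H_1,\dots,H_{n-1}$ in turn to $a(u)$ and $b(u)$. We claim that, just before $H_m$, the $m$th components of these vectors are

$$\sigma(u'_{m-1}-\sqrt2u_m)\qquad\text{and}\qquad\sigma u'_{m-1}.$$

This holds for $m=1$, because $\sigma(g-\sqrt2)=1$. Given the claim for $m$, (2.3a) and (3.1b) show that components $m$ and $m+1$ become

$$a:\ \bigl(u'_m,\ \sigma(u'_m-\sqrt2u_{m+1})\bigr),\qquad b:\ \bigl(\sqrt2u'_{m-1}-u'_m,\ \sigma u'_m\bigr). \tag{A.2}$$

This proves the claim for $m+1$.

At every pair $i<j$ other than $(m,m+1)$, step $m$ preserves (A.1), with all four vectors multiplied by $H_m$. At $(m,m+1)$ it produces zero. By (A.2), the right side of (A.1) is then $\sigma(u'_mv'_m-v'_mu'_m)=0$ as well. So (A.1) persists throughout the pass.

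After the final change of sign we have $a_i=u'_i$ for $i<n$. Also $b_j=\sqrt2u'_{j-1}-u'_j$ for $1<j<n$, and $b_n=-\sigma u'_{n-1}$. Hence (A.1) now represents $J(u'v'^T-v'u'^T)$. $\square$

*Proof. Lemma 4.1.* Here $\zeta$ is not real. After negation and conjugation we may suppose $\operatorname{Re}\zeta\ge0$ and $\operatorname{Im}\zeta>0$. Normalize $w=(w_1,\dots,w_{n-1})$ by $w_1=1$, so that $|w_{n-1}|=1$. From $w^*R(\zeta)w=0$ we get

$$x=\alpha+2\beta/\|w\|^2,\qquad \alpha=w^*(L+L^T)w/\|w\|^2\in[-2,2]. \tag{A.3}$$

Taking imaginary parts gives

$$1-|\lambda|=\sqrt2\,g/\|w\|^2 . \tag{A.4}$$

If $x=2\cos\theta$, then

$$w_m=\bigl(\sin m\theta-\beta\sin(m-1)\theta\bigr)/\sin\theta , \tag{A.5}$$

with the usual limiting interpretation. Put $\zeta_0=e^{i\pi/4}$ and $\beta_0=g/\zeta_0$. Since $g^2+1=2\sqrt2g$, we have $|1-\beta_0|^2=\sqrt2g$.

1\. Suppose $\theta=O(1/n)$. Then $\zeta=\zeta_0+O(n^{-2})$ and

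$$w_m=(1-\beta_0)\theta^{-1}\sin m\theta+O(1).$$

The condition $|w_{n-1}|=1$ forces $\sin(n\theta)/(n\theta)=O(1/n)$. Therefore $\pm n\theta=j\pi+O(1/n)$ for a bounded integer $j\ge1$. It follows that

$$\|w\|^2=\frac{\sqrt2g\,n^3}{2j^2\pi^2}+O(n^2),$$

and (A.4) gives $1-|\lambda|=2j^2\pi^2n^{-3}+O(n^{-4})$.

2\. The value $j=1$ occurs. For small $\theta$ let $\zeta(\theta)$ be the root near $\zeta_0$ of $\zeta+\zeta^{-1}=\sqrt2\cos\theta$. The sequence $\cos((m-n/2)\theta)$ solves (4.1b) provided that

$$\zeta(\theta)\cos(n\theta/2)-g\cos((n/2-1)\theta)=0 .$$

With $\theta=z/n$, the left side is $(\zeta_0-g)\cos(z/2)+O(1/n)$ near $z=\pi$. By Rouché's theorem it has a zero $z=\pi+O(1/n)$. The resulting eigenvalue is close to $i$, and its conjugate is also an eigenvalue.

3\. Since $2\pi^2<20$, it remains to show that $1-|\lambda|\le20n^{-3}$ implies $\theta=O(1/n)$. By (A.4), $\|w\|^2\ge cn^3$. By (A.3), $x$ is then within $O(n^{-3})$ of $[-2,2]$. Also $\operatorname{Re}x\ge0$. We may therefore take $0\le\operatorname{Re}\theta\le\pi/2$ and $\operatorname{Im}\theta=O(n^{-3/2})$. Now (A.5) gives $\|w\|^2\le Cn/|\sin\theta|^2$, and so $\theta=O(1/n)$. $\square$

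*Proof. Lemma 4.2.* Write $\zeta=e^s$ with $s\ge-\log2$. Then $x=t+t^{-1}$, where $t=e^{-\kappa(s)}\le\tau$ and $\cosh\kappa=\sqrt2\cosh s$. A solution of (4.1b) is proportional to $t^m\pm t^{n-m}$, and it exists exactly when

$$\zeta=gt\,\frac{1\pm t^{n-2}}{1\pm t^n}.$$

For $\sigma=-1$ we have $g=\tau$, so the right side is at most $\tau^2+o(1)<1/2$. There is then no solution.

For $\sigma=+1$ we have $g=1/\tau$, and the equation becomes

$$s+\kappa(s)-\kappa(0)=\log\frac{1\pm t^{n-2}}{1\pm t^n}. \tag{A.6}$$

Here $\kappa'=\sqrt2\sinh s\,(1+2\sinh^2s)^{-1/2}$. So the left side vanishes at $0$ and has derivative at least $c$ for $s\ge-\log2$. The right side is uniformly $O(\delta)$, with derivative $O(n\delta)$. For large $n$ there is thus exactly one root for each choice of $\pm$, and it is $O(\delta)$.

Now $\kappa(s)-\kappa(0)=s^2/\sqrt2+O(s^4)$. Since $\tau^{-1}-\tau=2$ and $\tau^{-2}-\tau^2=4\sqrt2$, the right side of (A.6) is $\pm2\delta-2\sqrt2\delta^2+O(n\delta^3)$. Hence

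$$s=\pm2\delta-4\sqrt2\,\delta^2+O(n\delta^3),$$

and $\log\lambda=2s$. $\square$

*Proof. Lemma 5.1.*

1\. By Gershgorin's theorem, the eigenvalues of $K=M-N$ lie in $[2\sqrt2-2,\,2\sqrt2+2]$. If $u'=Su$ and $d=u-u'$, then $Ku=Md$ and $Ku'=Nd$. This gives the usual energy identity for relaxation,

$$u^TKu-u'^TKu'=d^T(M+N)d=\tau\,d^T\Pi d\ge0 .$$

Hence $\|S^k\|\le C$.

2\. We show that for $|\lambda|=1$

$$\|(\lambda I-S)^{-1}\|\le C\min\bigl(n^3,\ n/|1+\lambda^2|\bigr). \tag{A.7}$$

By (4.1a) it suffices to bound $\|w\|$ correspondingly in terms of $\|f\|$ when $R(\zeta)w=f$. Take $\operatorname{Re}\zeta\ge0$. Then $0\le x\le2\sqrt2$, $|\beta|=\tau$ and $|1+\lambda^2|=|x^2-4|/2$.

Suppose $x\ge2$. Extend $w$ by zero and let $\nabla w$ be its sequence of first differences. Then

$$\operatorname{Re}\,w^*R(\zeta)w\ge(x-2)\|w\|^2+(1-\tau)\|\nabla w\|^2 . \tag{A.8}$$

Since $\|w\|\le n\|\nabla w\|$, this gives (A.7).

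Suppose $x=2\cos\theta<2$, with $0<\theta\le\pi/2$. Then $|\operatorname{Im}\beta|\ge\tau/\sqrt2$, and the imaginary part of $w^*R(\zeta)w$ gives $|w_1|^2\le C\|f\|\|w\|$. Put $\Lambda=\min(n,1/\sin\theta)\ge1$, which bounds $|\sin m\theta/\sin\theta|$ for $0\le m\le n$. Solving the recurrence from the left gives

$$|w_m|\le\Lambda\bigl(2|w_1|+\sqrt n\,\|f\|\bigr).$$

Therefore $\|w\|\le C\Lambda(n\|f\|\|w\|)^{1/2}+n\Lambda\|f\|$, and so $\|w\|\le Cn\Lambda^2\|f\|$. Since $|1+\lambda^2|=2\sin^2\theta$, this again gives (A.7).

3\. We pass from the resolvent to the powers by the Parseval argument familiar from the Gearhart–Prüss theorem [10]. By parts 1 and 2, the spectral radius of $S$ is less than 1. Moreover

$$(I+S^2)(\lambda I-S)^{-1}=(1+\lambda^2)(\lambda I-S)^{-1}-(\lambda I+S).$$

Thus $\|B(\lambda I-S)^{-1}\|\le\Gamma$ on the unit circle, with $\Gamma=Cn^3$ for $B=I$ and $\Gamma=Cn$ for $B=I+S^2$.

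By Parseval's identity, convolution with $(BS^t)_{t\ge0}$ has norm at most $\Gamma$ on square summable sequences. Apply it to $f,Sf,\dots,S^kf,0,0,\dots$. For $t\le k$ the output is $(t+1)BS^tf$, so

$$\sum_{t=0}^k(t+1)^2\|BS^tf\|^2\le C\Gamma^2(k+1)\|f\|^2 .$$

By part 1, $\|BS^kf\|\le C\|BS^tf\|$ for $t\le k$. Hence $\|BS^k\|\le C\Gamma/k$. $\square$

*Proof. Lemma 5.2.* Let $\|f\|=1$, $u=S^kf$ and $y=(S+iI)u$, so that $u=\operatorname{Im}y$. By Lemma 5.1, $\|y\|\le C$ and $\|(S-iI)y\|\le Cn/k$.

Write $y_m=\zeta_0^mw_m$, where $\zeta_0=e^{i\pi/4}$. Then $\|R(\zeta_0)w\|\le Cn/k$. Using (A.8) with $x=2$, we obtain $\|\nabla w\|^2\le C\min(1,n/k)$. The lemma now follows from

$$\max|w_m|^2\le2\|w\|\|\nabla w\|,\qquad (\mathcal Dy)_m=\zeta_0^{m+1}(w_{m+1}-w_m)-\zeta_0^{m-1}(w_m-w_{m-1}).\quad\square$$

*Proof. Lemma 5.3.* By Lemmas 3.1 and 3.2, $T^{2h}E=J\Psi'$, where

$$\Psi'=S^k\Psi(S^k)^T,\qquad k=hn-1,\qquad\|\Psi\|\le C\|E\| .$$

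The full columns of $\Psi'$ are the images under $S^k$ of the columns of $\Psi(S^k)^T$, whose squared lengths sum to at most $C\|E\|^2$. By Lemma 5.2, the sum of $[u]^2$ over the full columns of $\Psi'$ is at most $Ch^{-1/2}\|E\|^2$. The same holds for its full rows, since $\Psi'$ is skew.

The seminorm $[u]$ is invariant under shifts. Restricting $u$ to an interval increases it by at most a constant factor. Indeed, the new $\mathcal Du$ agrees with the old one or vanishes, except at four places at most, where it is bounded by $C\max|u_m|$.

By (3.1d), row $i$ of $J\Psi'$ is a combination, with bounded coefficients, of at most three shifted and restricted copies of row $i$ of $\Psi'$. Column $j$ is such a combination of restrictions of columns $j-1$ and $j$, only the former occurring when $j=n$. Summation completes the proof. $\square$

*Proof. Theorem 5.1(b).* Define an isometry $Z$ of $V$ by $(ZE)_{ij}=(-1)^{i+j}E_{ij}$. Conjugation by $Z$ multiplies the sign of the revision $(p,q)$ by $(-1)^{p+q}$. So one period of the alternating rule has linearization $ZT^{2h}ZT^{2h}$, and it suffices to bound $T^{2h}ZT^{2h}$.

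The adjoint of a linearized revision is the same revision with the opposite sign. Thus $T^*$ takes the pairs in reverse order, with sign $+1$. Relabel each index $i$ as $n+1-i$. This restores the sign $-1$ and makes each index meet its partners in increasing order. By the commutation argument of Lemma 2.1, the relabeled $T^*$ is $T$. The relabeling turns rows into reversed columns, and reversal preserves $[u]$. Therefore Lemma 5.3 holds for $T^*$ also.

Let $E,E'\in V$ have unit norm, and put $X=T^{2h}E$ and $Y=(T^*)^{2h}E'$. For finitely supported real sequences $u,v$, the terms involving neighboring indices cancel in pairs to give

$$\sum_j(-1)^j\bigl((\mathcal Du)_jv_j+u_j(\mathcal Dv)_j\bigr)=-2\sqrt2\sum_j(-1)^ju_jv_j .$$

Apply this to row $i$ of $X$ and row $i$ of $Y$, multiply by $(-1)^i$, and sum over $i$. Since $\|X\|,\|Y\|\le1$, Lemma 5.3 and the Cauchy–Schwarz inequality yield

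$$|\langle E',T^{2h}ZT^{2h}E\rangle|=|\langle Y,ZX\rangle|\le Ch^{-1/4}.$$

The constant does not depend on $n$, so a fixed $h$ makes this at most $1/4$. Lemma 2.2, with $\nu=2hn(n-1)$, gives the bound on the number of sweeps. $\square$
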